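# Convergence Rates for Convex Optimization with an Unknown Mirror Map

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study convex minimization over a known convex body when some bounded, strongly convex mirror map would give error $B/\sqrt T$ after $T$ queries, but the method is not told which one. With stochastic gradients, a parameter-free method attains error $O(B/\sqrt{\log T})$ for all such maps and $O(B/\log T)$ for Mahalanobis maps, in every dimension. Both rates are optimal in sufficiently high dimension. For Mahalanobis maps and exact gradients, we determine the deterministic minimax error over bodies in $\mathbb R^d$: it is $\Theta(B\min\{1/\log(2T),\sqrt d/T\})$ for $T<d$. In this exact model, with queries allowed outside the body, randomization gives a polynomial speedup. At relative accuracy $c/\log d$, randomized methods need $d^{1/3}$ queries and deterministic methods need $d^{1/2}$, up to logarithmic factors.**

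***Index Terms*—Mirror descent, adaptive methods, oracle complexity, randomization, lower bounds.**

## I. Introduction

Mirror descent [2] has a dimension-free convergence rate when its mirror map suits both the domain and the gradients. The domain is known beforehand, but the geometry of the gradients usually is not. Adaptive methods such as AdaGrad [3], [4] try to learn it during the run.

Hu, Liu, Ji and Lei [1] join the two ideas in the update
$$\nabla\Psi(w_{t+1})=\nabla\Psi(w_t)-\eta_t m_t/\sqrt{v_t}.$$
For a coordinatewise map $\Psi$ and bounded iterates, they prove the rate $O(T^{-1/2})$ on convex problems. They also interpret Adam as mirror descent with a Mahalanobis map that changes over time. In their method the user still supplies $\Psi$, and only its coordinate weights are learned.

This leaves a basic question open: *how fast can a method converge if a good mirror map exists but is not supplied?* Our results are as follows.

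(1) One stochastic method converges at a dimension-free rate for all bounded, strongly convex mirror maps at once. It uses only linear minimization and averaging. Where tuned mirror descent needs $\varepsilon^{-2}$ queries, it needs $\exp(O(\varepsilon^{-2}))$. In high dimension this exponential loss is unavoidable.

(2) For an unknown Mahalanobis map and exact gradients, we find the deterministic minimax error up to absolute constants for all $T<d$. The upper bound comes from a mirror map built from the observed gradients. It improves the data-dependent error bound of full-matrix AdaGrad by a factor $\sqrt T$.

(3) In the model of (2), randomized methods are polynomially faster than deterministic ones at low accuracy. At accuracies between $\sqrt{\log d/d}$ and $d^{-1/6}$, they gain at most logarithmic factors.

**Outline.** Section II defines the problem and gives the dimension-free results. Section III treats a fixed dimension. Section IV discusses earlier work, and Section V lists open questions. The proofs are in the appendix.

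## II. Adaptive Methods without a Mirror Map

**Notations.** We write $|\cdot|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

### A. Problem setting

Let $\Omega\subset\mathbb R^d$ be a known convex body, let $f:\mathbb R^d\to\mathbb R$ be convex, and put $f^*=\min_\Omega f$. A method makes $T$ queries anywhere in $\mathbb R^d$ and outputs $\hat w\in\Omega$. Its *error* is $\mathbb Ef(\hat w)-f^*$.

At a query $w$, a *stochastic oracle* returns a vector $g$ whose conditional mean lies in $\partial f(w)$. An *exact oracle* returns $f(w)$ and a fixed subgradient $g(w)$.

A continuous map $\Psi:\Omega\to\mathbb R$ is 1-strongly convex for a norm $\|\cdot\|$ if, for $x,y\in\Omega$ and $s\in[0,1]$,
$$\Psi((1-s)x+sy)\le(1-s)\Psi(x)+s\Psi(y)-\tfrac12s(1-s)\|x-y\|^2. \tag{1}$$

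*Definition 1:* An instance is **$B$-admissible** if there are a norm, a map $\Psi$ satisfying (1), and numbers $R,G$ such that
$$\max_\Omega\Psi-\min_\Omega\Psi\le R^2/2,\qquad \mathbb E\|g\|_*^2\le G^2\ \text{ at every query},\qquad RG\le B.$$
It is a **Mahalanobis** instance if one can take $\|x\|^2=x^\top Hx$ and $\Psi(w)=\frac12\|w-w_0\|^2$, with $H\succ0$ and $w_0\in\Omega$.

Given $\Psi$, $R$ and $G$, stochastic mirror descent has error $O(B/\sqrt T)$. Our methods are given neither $\Psi$ nor the norm.

### B. Dimension-free convergence

**Algorithm 1: Multiscale averaging of leaders**

*Input:* $\Omega$ and $T$. Set $J=\lfloor\log_2T\rfloor+1$ and $\theta_0=0$.

For $t=1,\dots,T$:

1. Choose $u_t\in\arg\min_{u\in\Omega}\langle\theta_{t-1},u\rangle$. For $s\le0$, put $u_s=u_1$.
2. Query $\displaystyle w_t=\frac1J\sum_{j=0}^{J-1}2^{-j}\sum_{i=0}^{2^j-1}u_{t-i}$ and receive $g_t$.
3. Set $\theta_t=\theta_{t-1}+g_t$.

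*Output:* $\hat w=T^{-1}\sum_tw_t$.

*Theorem 1:* On every $B$-admissible instance with a stochastic oracle, Algorithm 1 has error at most $4B/\sqrt J$. On a Mahalanobis instance its error is at most $14B/J$.

*Theorem 2:* For every $T\ge1$ there is a simplex $\Omega$, of dimension depending on $T$, on which every randomized method using $T$ exact queries has error

(a) at least $c/\sqrt{\log(2T)}$ on some 1-admissible instance;

(b) at least $c/\log(2T)$ on some 1-admissible Mahalanobis instance.

*Remark 1:* Algorithm 1 is therefore optimal for both classes simultaneously. It is affine invariant and has no step size. Its averaging can be viewed as momentum acting on all time scales, whereas a constant $\beta_1$ in Adam selects one time scale.

## III. Main Results in a Fixed Dimension

In this section the oracle is exact. After an affine change of variables, we may assume that the ellipsoid of least volume containing $\Omega$ is the unit ball.

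**Algorithm 2: Gaussian mirror maps**

*Input:* $\Omega$ and $T$. Let $\pi=\mathcal N(0,4I/T)$ and $P_0=\mathbb R^d$.

For $t=1,\dots,T$, as long as $\Omega\cap P_{t-1}\ne\emptyset$:

1. Let $\Psi_{t-1}$ be the convex conjugate of $\Lambda_{t-1}(\theta)=\log\int_{P_{t-1}}e^{\langle\theta,x\rangle}\,\pi(dx)$.
2. Query $w_t=\arg\min_\Omega\Psi_{t-1}$ and receive $f(w_t)$ and $g_t$.
3. Set $P_t=P_{t-1}\cap\{x:\langle g_t,x-w_t\rangle<0\}$.

*Output:* the query with the smallest function value.

*Theorem 3:* Let $f$ be any convex function, let $\Delta$ be the error of Algorithm 2, and put $V=\sum_tg_tg_t^\top$. If $\Delta>0$, then
$$T\le\frac92\log\det\Big(I+\frac{4V}{T\Delta^2}\Big),\qquad\text{and hence}\qquad \Delta\le\frac{9\operatorname{tr}V^{1/2}}{T^{3/2}}. \tag{2}$$
On a $B$-admissible Mahalanobis instance, $\Delta\le9B\sqrt d/T$.

Define
$$\mathcal E^{\rm det}(d,T)=\sup_{\Omega\subset\mathbb R^d}\ \inf_{\text{deterministic methods}}\ \sup_{\text{instances}}\ \text{error},$$
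where the instances are 1-admissible Mahalanobis instances with exact oracles. Define $\mathcal E^{\rm ran}(d,T)$ in the same way for randomized methods. A method may depend on $\Omega$ arbitrarily.

*Theorem 4:* For $1\le T<d$,
$$c\min\Big\{\frac1{\log(2T)},\frac{\sqrt d}T\Big\}\le\mathcal E^{\rm det}(d,T)\le C\min\Big\{\frac1{\log(2T)},\frac{\sqrt d}T\Big\}.$$

*Remark 2:* For $C/\sqrt d\le\varepsilon\le c/\log d$, the deterministic query complexity is thus $\Theta(\sqrt d/\varepsilon)$. This is the geometric mean of the dimension $d$ and the complexity $\varepsilon^{-2}$ of tuned mirror descent.

*Theorem 5:* Let $d\ge2$.

(a) If $0<\varepsilon\le1$ and $T\ge Cd^{1/3}\varepsilon^{-10/3}$, then $\mathcal E^{\rm ran}(d,T)\le\varepsilon$.

(b) If $\sqrt{\log d/d}\le\varepsilon\le c/\log d$ and
$$T\le\frac c{(\log d)^{3/2}}\min\Big\{\frac{d^{1/3}}{\varepsilon^2},\frac{\sqrt d}\varepsilon\Big\},$$
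then $\mathcal E^{\rm ran}(d,T)\ge\varepsilon$.

Theorems 3–5 immediately give the following comparison.

*Corollary 1:* Let $d$ be large. At accuracy $c/\log d$, with $c$ a small enough constant, the deterministic query complexity is $\Theta(\sqrt d\log d)$. The randomized query complexity is $d^{1/3}$ up to logarithmic factors. For $\sqrt{\log d/d}\le\varepsilon\le d^{-1/6}$, both are $\sqrt d/\varepsilon$ up to logarithmic factors.

## IV. Discussions and Comparisons

When the gradient geometry is known, a suitable mirror descent is nearly optimal for online learning [7]. Levy and Duchi [8] identify domains on which diagonal quadratic maps suffice. Bullins et al. [11] obtain nearly tight exact-oracle rates for known mismatched $\ell_p/\ell_q$ geometries.

Adaptation to an unknown geometry has mostly relied on special domains. McMahan and Streeter [4] compete with the best diagonal matrix on boxes and with the best full matrix on ellipsoids. The guarantees of Foster, Rakhlin and Sridharan [6] depend on the UMD constant of the underlying space. Lawrence et al. [10] adapt to three prescribed norms, and Carmon and Hinder [9] study the cost of unknown scalar parameters. Our upper bounds hold on every convex body.

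The closest general bounds are those for full-matrix AdaGrad. In our normalization, [3] gives error $O(\operatorname{tr}V^{1/2}/T)$, which is larger than (2) by a factor $\sqrt T$. Cutkosky's refinement [5], combined with (3) below, gives $d^{1/4}/\sqrt T$ up to logarithms on 1-admissible Mahalanobis instances. Our rate $\sqrt d/T$ is the square of this. Those earlier bounds tolerate noise, whereas Theorem 3 needs exact gradients. They give no convergence guarantee for $d\ge T^2$, where Theorem 1 still applies.

For the classical $\ell_p$ classes, randomization gains at most logarithmic factors [2]. Corollary 1 shows that it can gain more once the norm is hidden.

Several tools come from earlier work. Theorem 1 extends the be-the-leader argument [12] to windows, and its telescoping over scales follows the idea of martingale cotype [13]. Algorithm 2 is a center-of-gravity method related to Gaussian-weighted centroids [14] and the entropic barrier [15]. Log-determinant bounds also occur for the second-order perceptron [24].

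The lower bounds use resisting oracles [2], mistake trees [18] and the dyadic factorization of prefix sums [19]. Theorem 5(b) uses a variant of the wall function of [16], where the exponent $1/3$ arises for parallel optimization. Theorem 5(a) analyzes accelerated randomized smoothing [17] under an unknown norm.

## V. Concluding Remarks and Future Research

Dimension-free convergence does not require knowledge of the mirror map, although the optimal rate without it is logarithmic. Three questions remain open. For general mirror maps we have not determined the rate in a fixed dimension. The bounds of Theorem 5 do not match at intermediate accuracies. Finally, Algorithm 2 uses high-dimensional integrals, and we have bounded only its number of queries.

## Appendix

### A. Useful Lemmas

The first lemma collects classical facts.

*Lemma 1:*

(a) [20] If the least-volume ellipsoid containing $\Omega$ is the unit ball, there are $z_i\in\Omega$ and $c_i>0$ with $\sum c_i=d$, $\sum c_iz_i=0$ and $\sum c_iz_iz_i^\top=I$.

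(b) [21] A log-concave density gives mass at least $1/e$ to every closed halfspace containing its mean.

(c) [22] For centered jointly Gaussian variables, $\mathbb P(|Z_t|<a_t\ \forall t)\ge\prod_t\mathbb P(|Z_t|<a_t)$.

(d) [23] Restrict a nondegenerate Gaussian measure to a nonempty open convex set $P$, and let $\Lambda$ be its log-Laplace transform. Then $\Lambda^*$ is lower semicontinuous, smooth on $P$, and infinite outside $P$. For $w\in P$, the normalized exponential tilt with parameter $\nabla\Lambda^*(w)$ has mean $w$.

In the position of (a) we have $0\in\Omega$, and every Mahalanobis instance satisfies
$$\operatorname{tr}H=\sum_ic_i\|z_i\|^2\le\sum_ic_i\|z_i-w_0\|^2\le dR^2. \tag{3}$$

*Lemma 2:* Let $v_1,\dots,v_n$ be orthonormal, let $\Pi$ project onto their span, and let $L=2^\ell$ for an integer $\ell\ge0$. There is a Mahalanobis norm such that, for all $i$ and $z$,
$$\|v_i\|_*\le\sqrt3,\qquad \|z\|_*\le\sqrt{2L}\,|z|,$$
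$$\|z\|^2\le|\Pi z|^2+|z-\Pi z|^2/L,\qquad \|v_1+\dots+v_i\|\le\sqrt{n/L}+\ell.$$

*Proof:* Let $\mathcal D_h$ consist of the integer intervals $(j2^h,(j+1)2^h]$ contained in $[n]$, and put $v_S=\sum_{i\in S}v_i$. Set $a_0=a_\ell=1$ and $a_h=1/\ell$ for $0<h<\ell$. Define $\|z\|_*^2=z^\top\Gamma z$, where
$$\Gamma=L(I-\Pi)+\sum_{h=0}^\ell a_h\sum_{S\in\mathcal D_h}v_Sv_S^\top.$$
We have $v_i^\top\Gamma v_i\le\sum_ha_h\le3$. The intervals in $\mathcal D_h$ are disjoint, so the inner sum is at most $2^h\Pi$. Hence $\Pi+L(I-\Pi)\preceq\Gamma\preceq2LI$, which gives the second and third bounds.

The interval $[i]$ splits into at most $n/L$ dyadic intervals of length $L$ and at most one of each smaller dyadic length. Cauchy–Schwarz gives
$$\|v_{[i]}\|^2\le n/L+\sum_{h<\ell}a_h^{-1}\le n/L+\ell^2.\qquad■$$

Next we build a tree. Let $d$ be large, let $m\ge4\log_2d$, and let $n=Nm\le d/200$. Put
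$$M=d^4,\qquad a=17\sqrt{\log d/d}.$$
A node of depth $k\le N$ is a sequence $(i_1,\sigma_1,\dots,i_k,\sigma_k)$ with $i_l\in[M]$ and $\sigma_l\in\{\pm1\}^m$. Each node of depth less than $N$ carries $M$ *frames*, which are $d\times m$ matrices with orthonormal columns.

For a leaf $\omega$, let $X_k$ be frame number $i_k$ of its ancestor at depth $k-1$. Put $u_\omega=\sum_kX_k\sigma_k$. Two leaves *share* their $k$th frame if they agree up to and including $i_k$.

*Lemma 3:* The frames can be chosen so that the $n$ columns along every leaf are orthonormal and the following hold.

(a) For leaves $\omega,\omega'$, the projection of $u_{\omega'}$ onto the span of the frames of $\omega$ not shared with $\omega'$ has length at most $6n/\sqrt d$.

(b) For every internal node, subspace $Q$ of dimension at most $2n$, and vector $e$, some frame $X$ at that node satisfies
$$\|\Pi_QX\|_{\rm op}\le13\sqrt{n/d},\qquad |X^\top e|\le4\sqrt{m/d}\,|e|.$$

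(c) For every internal node and vector $z$, at most $d$ frames at that node satisfy $\|X^\top z\|_\infty>a|z|$.

*Proof:* Going down the tree, draw each frame independently and uniformly in the orthogonal complement of the preceding frames on its path. There are at most $4^n$ leaves and at most $4^n$ internal nodes.

If $\zeta$ is uniform on the unit sphere of a subspace of dimension at least $d/2$, and $\Pi$ is an orthogonal projection of rank at most $r$, then
$$\mathbb P(|\Pi\zeta|^2\ge s)\le2^{r/2}e^{-ds/8}. \tag{4}$$
Indeed, a standard Gaussian $\gamma$ in that subspace satisfies $\mathbb Ee^{|\Pi\gamma|^2/4}\le2^{r/2}$. Apply Jensen's inequality to its squared radius, and then Markov's inequality.

(a) Given the frames of $\omega'$, the unshared frames of $\omega$ span a uniform subspace of the complement of the shared ones. Use rotation invariance, $|u_{\omega'}|^2=n$, and (4) with $s=32n/d$. The failure probability over all pairs is at most $16^n2^{n/2}e^{-4n}$.

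(b) Fix a $d\times2n$ matrix $U$ with orthonormal columns and a unit vector $e$. A $\frac12$-net of the sphere in $\mathbb R^m$ and (4) give
$$\mathbb P\big(\|U^\top X\|_{\rm op}>2\sqrt{32n/d}\big)\le5^m2^ne^{-4n}\le\tfrac14.$$
Markov's inequality gives $\mathbb P(|X^\top e|^2>8m/d)\le\frac14$. Thus all $M$ frames fail with probability at most $2^{-M}$.

The pairs $(U,e)$ have a $d^{-1/2}$-net, in the operator and Euclidean norms, of size at most $(3\sqrt d)^{d^2}$. The constants in (b) absorb the net error. The total failure probability is at most $4^n(3\sqrt d)^{d^2}2^{-M}$.

(c) For a fixed unit vector $z$, (4) gives $\mathbb P(\|X^\top z\|_\infty>a/2)\le d^{-8}$. This happens for $d$ or more frames at a node with probability at most $(Md^{-8})^d=d^{-4d}$. Take a union bound over the nodes and over an $(a/2)$-net of the sphere of size at most $d^d$.

All three failure probabilities tend to zero as $d\to\infty$. ■

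The body associated with this tree is
$$\Omega_{\rm tree}=\operatorname{conv}\{u_\omega\}+\{z:|z|\le30n/\sqrt d\}.$$
Fix a leaf $\omega$, and let $x_{k,j}$ be the columns of $X_k$. Apply Lemma 2 to the vectors $\sigma_{k,j}x_{k,j}$, listed level by level.

Every $u_{\omega'}$ is a sum of four parts: a prefix sum of these vectors, a vector of length at most $\sqrt m$ from the last shared frame, the projection in Lemma 3(a), and a vector of length at most $\sqrt n$ orthogonal to all frames of $\omega$. Therefore
$$\max_{w\in\Omega_{\rm tree}}\|w\|\le\ell+\sqrt m+2\sqrt{n/L}+36n/\sqrt d. \tag{5}$$
In Definition 1 we may take $R$ to be twice this bound.

### B. Proofs of main results

***Proof of Theorem 1:*** Put $\theta_t=0$ for $t\le0$ and $\theta_t=\theta_T$ for $t>T$. Define $u_t$ for $t>T$ by the rule of the algorithm. Let
$$\Phi(\theta)=\min_{u\in\Omega}\langle\theta,u\rangle,\qquad A_t^h=\frac1h\sum_{i=0}^{h-1}u_{t-i}.$$
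For every $h\ge1$, exchanging the order of summation gives
$$\begin{aligned}\sum_{t=1}^T\langle g_t,A^h_{t+h}\rangle&=\frac1h\sum_{s=2}^{T+h}\langle\theta_{s-1}-\theta_{s-1-h},u_s\rangle\\&\le\frac1h\sum_{s=2}^{T+h}\big[\Phi(\theta_{s-1})-\Phi(\theta_{s-1-h})\big]=\Phi(\theta_T).\end{aligned}$$
Put $D_t^h=A_t^h-A_{t+h}^h$, and from now on let $h$ range over $1,2,4,\dots,2^{J-1}$. The query $w_t$ is determined before $g_t$ is drawn. Convexity and the last display yield
$$\mathbb Ef(\hat w)-f^*\le\frac1T\mathbb E\Big[\sum_{t=1}^T\langle g_t,w_t\rangle-\Phi(\theta_T)\Big]\le\frac1{TJ}\mathbb E\sum_{t=1}^T\Big\langle g_t,\sum_hD_t^h\Big\rangle.$$
By Cauchy–Schwarz,
$$\mathbb Ef(\hat w)-f^*\le\frac G{J\sqrt T}\Big(\mathbb E\sum_{t=1}^T\Big\|\sum_hD_t^h\Big\|^2\Big)^{1/2}. \tag{6}$$

Only the points $u_s$ with $-T<s\le2T$ occur in (6). Replace $(u_s)$ by the $3T$-periodic extension of this block, and let $t$ range over a full period.

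Since $A^{2h}_{t+h}=(A_t^h+A_{t+h}^h)/2$, inequality (1) gives
$$\sum_t\|D_t^h\|^2\le8\sum_t\big[\Psi(A_t^h)-\Psi(A_t^{2h})\big].$$
The right side telescopes in $h$, so $\sum_h\sum_t\|D_t^h\|^2\le12TR^2$. Hence $\sum_t\|\sum_hD_t^h\|^2\le12JTR^2$, and (6) is at most $B\sqrt{12/J}$.

For a Mahalanobis norm we use Parseval's identity. Put $s=|\sin(\xi/2)|$. The Fourier multiplier of the map $u\mapsto D^h$ vanishes if $s=0$. Otherwise its modulus at frequency $\xi$ is
$$\frac{2\sin^2(h\xi/2)}{hs}\le2\min\{hs,(hs)^{-1}\}.$$
These bounds sum to at most 8 over dyadic $h$. Consequently,
$$\sum_t\Big\|\sum_hD_t^h\Big\|^2\le64\sum_t\|u_t-w_0\|^2\le192TR^2,$$
and (6) is at most $14B/J$. ■

***Proof of Theorem 2:*** In this proof set $n=T+1$, $a=1/(4n^{3/2})$ and $M=32n^5$. Take the complete $M$-ary tree of depth $n$, with one coordinate for each nonroot node. Associate to each node the sum of the coordinate vectors along its path, and to the root the origin. These points are the vertices of a full-dimensional simplex $\Omega$, on which $|w|\le\sqrt n$.

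For a leaf whose path has coordinate vectors $x_1,\dots,x_n$, define
$$f(w)=\max_{t\le n}\big[-\langle x_t,w\rangle+2a(n+1-t)|w|\big].$$
The oracle differentiates the first maximal piece, using the subgradient 0 of $|w|$ at the origin. Evaluating at $\sum_tx_t$ shows that $f^*\le-1/2$.

Choose the leaf uniformly, fix the method's random seed, and count its output as query $n$. Consider the run in which query $t$ is answered using only the first $t$ pieces. Then $w_t$ depends only on $x_1,\dots,x_{t-1}$. Given these, each $x_s$ with $s\ge t$ is uniform on at least $M$ coordinate vectors. By Markov's inequality, with probability at least $1-n^2/(Ma^2)=1/2$,
$$|\langle x_s,w_t\rangle|\le a|w_t|\qquad\text{for all }s\ge t.$$
On this event no piece after the $t$th exceeds the $t$th at $w_t$. The run therefore coincides with the true run, and $f(w_n)\ge0$. Hence some leaf gives error at least $1/4$.

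(a) For $w\in\Omega$, the sequence $1,\langle x_1,w\rangle,\dots,\langle x_n,w\rangle,0$ is nonincreasing. Its successive drops form a probability vector $p(w)\in\mathbb R^{n+1}$. Put
$$\Psi(w)=\sum_ip_i(w)\log p_i(w)+\frac{|w|^2}{2n},\qquad\|z\|^2=\max_t\langle x_t,z\rangle^2+\frac{|z|^2}n.$$
Negative entropy is 1-strongly convex for the $\ell_1$ norm, and $|\langle x_t,w-w'\rangle|\le\|p(w)-p(w')\|_1$. So (1) holds. We may take $R^2=2\log(n+1)+1$ and $G=1+2an^{3/2}=3/2$.

(b) Apply Lemma 2 to $x_1,\dots,x_n$ with $n\le L<2n$. Every vertex of $\Omega$ is a prefix sum plus a vector of length at most $\sqrt n$ orthogonal to all the $x_t$. Thus we may take $w_0=0$, $R=\ell+2$ and $G=3$.

Dividing $f$ by $RG$ proves both claims. ■

***Proof of Theorem 3:*** Suppose $\Delta>0$, and let $u$ minimize $f$ on $\Omega$. Then $\langle g_t,u-w_t\rangle\le-\Delta$ for each $t$. In particular, the algorithm does not stop early, and
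$$u+S\subset P_T,\qquad S=\{z:|\langle g_t,z\rangle|<\Delta\text{ for all }t\}.$$
We estimate $\Psi_T(u)$ from both sides.

By Lemma 1(d), $w_t$ exists and lies in $P_{t-1}$. Put $\theta=\nabla\Psi_{t-1}(w_t)$. The corresponding tilted measure is log-concave with mean $w_t$. Lemma 1(b) gives
$$\Lambda_t(\theta)\le\Lambda_{t-1}(\theta)-\kappa,\qquad\kappa=-\log(1-1/e)>\tfrac13+\tfrac18.$$
For $w\in\Omega$, optimality of $w_t$ gives $\langle\theta,w-w_t\rangle\ge0$. Thus
$$\Psi_t(w)\ge\langle\theta,w\rangle-\Lambda_t(\theta)\ge\Psi_{t-1}(w_t)+\kappa.$$
Since $\Psi_0\ge0$, it follows that $\Psi_T(u)\ge\kappa T$.

For the upper estimate, let $\nu=\mathcal N(0,\Sigma)$ with $\Sigma^{-1}=TI/4+V/\Delta^2$. Let $\lambda_i$ be the eigenvalues of $4V/(T\Delta^2)$, and put $D=\sum_i\log(1+\lambda_i)$.

For a standard normal $Z$, comparing a square with its inscribed disk gives
$$\mathbb P(|Z|<r)^2\ge1-e^{-r^2/2}\ge(1+2/r^2)^{-1}.$$
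Hence $-\log\mathbb P(|Z|<r)\le r^{-2}$. By Lemma 1(c),
$$-\log\nu(S)\le\frac{\operatorname{tr}(\Sigma V)}{\Delta^2}=\sum_i\frac{\lambda_i}{1+\lambda_i}\le D.$$

Let $\mu$ be the law of $u+z$, where $z$ has law $\nu$ conditioned on $S$. It is supported in $P_T$ and has mean $u$ by symmetry. Jensen's inequality gives $\Lambda_T(\theta)\ge\langle\theta,u\rangle-\mathrm{KL}(\mu\,\|\,\pi)$ for all $\theta$. Therefore
$$\begin{aligned}\Psi_T(u)\le\mathrm{KL}(\mu\,\|\,\pi)&=-\log\nu(S)+\frac D2+\mathbb E\Big[\frac T8|u+z|^2-\frac12z^\top\Sigma^{-1}z\Big]\\&\le\frac{3D}2+\frac T8.\end{aligned}$$
The two estimates give $T\le9D/2$. The second part of (2) follows from $\log(1+\lambda)\le\sqrt\lambda$.

On a Mahalanobis instance, Cauchy–Schwarz and (3) give
$$\operatorname{tr}V^{1/2}\le\sqrt{\operatorname{tr}H\cdot\operatorname{tr}(H^{-1}V)}\le B\sqrt{dT}.\qquad■$$

***Proof of Theorem 4:*** The upper bound follows from Theorems 1 and 3. For the lower bound, count the output as query $T+1$.

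*The resisting rule.* Suppose orthonormal vectors $y_j$ are available. At query $w_t$, select an unused $y_j$ maximizing $|\langle y_j,w_t\rangle|$. Choose a sign $\sigma_j$ such that $g_t=-\sigma_jy_j$ has $\langle g_t,w_t\rangle\ge0$. Answer with the value and the first active gradient of $\max_{s\le t}\langle g_s,\cdot\rangle$.

If $\langle g_s,w_t\rangle\le\langle g_t,w_t\rangle$ for all $s>t$, these answers are those of $f=\max_s\langle g_s,\cdot\rangle$, and $f$ is nonnegative at the output.

On the unit ball, using $T+1$ coordinate vectors, this gives the classical bound $(T+1)^{-1/2}$. That settles the cases $T\le C_1$ and $d\le C_1T$, for any fixed large $C_1$.

In the remaining case we may replace $d$ by $\min\{d,T^2\}$. Indeed, a hard instance extends to a higher dimension by multiplying the body by a cube and giving the new coordinates a tiny weight in $H$. Thus $C_1T\le d\le T^2$.

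Take $m=\lceil4\log_2d\rceil$ and $N=\lceil(T+1)/m\rceil$, so that $T<n\le2T$. Use the body $\Omega_{\rm tree}$. Pad the run to $n$ queries and divide it into $N$ stages of length $m$.

*Choosing the frames.* In stage $k$ we apply the resisting rule to the columns of a frame $Y_k$, which produces a sign vector $\sigma_k$. Put
$$e_k=\sum_{l\le k}(X_l-Y_l)\sigma_l,\qquad e_0=0.$$
Before stage $k$, let $Q$ be the span of the earlier queries, the columns of $Y_1,\dots,Y_{k-1}$, and $e_{k-1}$. Its dimension is at most $2n$. Choose $X_k$ at the current node by Lemma 3(b), applied to $Q$ and $e_{k-1}$.

Put $r=13\sqrt{n/d}<1$. The singular values of $(I-\Pi_Q)X_k$ lie in $[\sqrt{1-r^2},1]$. Let $Y_k$ be its orthonormal polar factor. Then
$$Y_k\perp Q,\qquad\|X_k-Y_k\|_{\rm op}\le2r=26\sqrt{n/d}. \tag{7}$$

The vectors $g_1,\dots,g_n$ are orthonormal. Those from later stages are orthogonal to all earlier-stage queries. So the answers are consistent with $f=\max_t\langle g_t,\cdot\rangle$, and $f$ is nonnegative at the output. The choices of frames and signs determine a leaf $\omega$.

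*A feasible point of value $-1$.* The point $\tilde u=\sum_kY_k\sigma_k=u_\omega-e_N$ satisfies $f(\tilde u)=-1$. Since $Y_k\perp e_{k-1}$, Lemma 3(b) and (7) give
$$|e_k|^2\le|e_{k-1}|^2+2\cdot\frac{4m}{\sqrt d}|e_{k-1}|+\frac{26^2mn}d.$$
By induction, $|e_k|\le(4km+26\sqrt{kmn})/\sqrt d$. Hence $|e_N|\le30n/\sqrt d$, so $\tilde u\in\Omega_{\rm tree}$. The error is at least 1.

*The hidden norm.* Use the norm in (5) for the leaf $\omega$, with $d/(2n)<L\le d/n$. By (7), each $-g_t$ is within Euclidean distance $26\sqrt{n/d}$ of a signed column along $\omega$. Lemma 2 gives $\|g_t\|_*\le\sqrt3+26\sqrt2$. By (5),
$$R\le C(\log d+n/\sqrt d)\le C(\log T+T/\sqrt d).$$
Dividing $f$ by $RG$ completes the proof. ■

***Proof of Theorem 5(a):*** Let $\gamma$ be a standard Gaussian vector, and put $f_\rho(w)=\mathbb Ef(w+\rho\gamma)$. The function $f$ is $G$-Lipschitz for $\|\cdot\|$, so (3) and $RG\le1$ give $f\le f_\rho\le f+\rho\sqrt d$. Differentiating the Gaussian density in $\nabla f_\rho(w)=\mathbb Eg(w+\rho\gamma)$ gives
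$$h^\top\nabla^2f_\rho(w)h=\rho^{-1}\mathbb E\big[\langle\gamma,h\rangle\langle g(w+\rho\gamma),h\rangle\big]\le G|h|\,\|h\|/\rho. \tag{8}$$

Set $x_0=z_0=0$, $\alpha_t=2/(t+1)$ and $A_t=t(t+1)/2$. For $t=1,\dots,K$, compute
$$\begin{aligned}y_t&=(1-\alpha_t)x_{t-1}+\alpha_tz_{t-1},\\ z_t&=\Pi_\Omega(z_{t-1}-t\hat g_t/\lambda),\\ x_t&=(1-\alpha_t)x_{t-1}+\alpha_tz_t.\end{aligned}$$
Here $\Pi_\Omega$ is the Euclidean projection, and $\hat g_t$ averages $b$ independent samples of $g(y_t+\rho\gamma)$. The norm is Hilbertian, so $\xi_t=\nabla f_\rho(y_t)-\hat g_t$ satisfies $\mathbb E\|\xi_t\|_*\le G/\sqrt b$.

Let $u$ minimize $f$ on $\Omega$. Put $F_t=f_\rho(x_t)-f_\rho(u)$ and $\delta_t=|z_t-z_{t-1}|$. We have $x_t-y_t=\alpha_t(z_t-z_{t-1})$, $\|z_t-z_{t-1}\|\le2R$ and $A_t\alpha_t^2\le2$. Convexity and (8) therefore give
$$A_tF_t\le A_{t-1}F_{t-1}+t\langle\hat g_t,z_t-u\rangle+2Rt\|\xi_t\|_*+2\delta_t/\rho.$$
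The projection satisfies
$$t\langle\hat g_t,z_t-u\rangle\le\tfrac\lambda2\big(|z_{t-1}-u|^2-|z_t-u|^2-\delta_t^2\big).$$
Use $2\delta_t/\rho-\lambda\delta_t^2/2\le2/(\lambda\rho^2)$, sum over $t$, and choose $\lambda=2\sqrt K/\rho$. This yields
$$\mathbb Ef(x_K)-f^*\le\frac4{\rho K^{3/2}}+\frac2{\sqrt b}+\rho\sqrt d.$$
Take $\rho=\varepsilon/(3\sqrt d)$, $b=\lceil36/\varepsilon^2\rceil$ and $K=\lceil(36\sqrt d/\varepsilon^2)^{2/3}\rceil$. The error is at most $\varepsilon$, and $Kb\le Cd^{1/3}\varepsilon^{-10/3}$. ■

***Proof of Theorem 5(b):*** Let $c_1\le1/25$ be a small constant, and take $c$ much smaller than $c_1$. The range of $\varepsilon$ is then empty unless $d$ is large. With $a$ as in Lemma 3, set
$$m=\lfloor c_1^2/\varepsilon^2\rfloor,\qquad N=\Big\lfloor\min\Big\{a^{-2/3},\frac1{a\sqrt{2m}}\Big\}\Big\rfloor,\qquad q=\Big\lfloor\frac m{2\log_2d}\Big\rfloor.$$
The hypotheses give $m\ge4(\log_2d)^2$, $N\ge1$, $n=Nm\le d/200$ and $T<Nq$. They also give
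$$a^2N^3\le1,\qquad a^2Nn\le\tfrac12. \tag{9}$$

*The instance.* Use $\Omega_{\rm tree}$ and a uniformly random leaf $\omega$. Define the convex functions
$$W_k(w)=\max\big\{\langle y,w\rangle:\ |y|\le1,\ \|X_l^\top y\|_\infty\le a\text{ for }l\le k\big\},$$
and let $y_k(w)$ be the maximizer of least Euclidean norm. Put
$$f(w)=\max_{k,j}\big[-\sigma_{k,j}\langle x_{k,j},w\rangle+a(N-k)W_N(w)\big].$$
The oracle uses the lexicographically first maximal piece and the subgradient $y_N(w)$ of $W_N$. Since $W_N(u_\omega)\le an$, (9) gives $f^*\le-1/2$.

*Safe queries.* The $k$-truncated oracle keeps only the pieces of levels at most $k$, and replaces $W_N,y_N$ by $W_k,y_k$. Let $z$ be the component of $w$ orthogonal to $X_1,\dots,X_k$. Call $w$ *$k$-safe* if

(i) $\sigma_{k,j}\langle x_{k,j},w\rangle\le0$ for some $j$, and

(ii) $\|X_l^\top y_k(w)\|_\infty\le a$ and $\|X_l^\top z\|_\infty\le a|z|$ for all $l>k$.

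At such a point, (ii) gives $y_N(w)=y_k(w)$ and $W_N(w)=W_k(w)\ge|z|$. Every piece of a later level is then at most $a(N-k)W_N(w)$. By (i), some piece of level $k$ is at least this value. Hence the true and truncated answers agree, and $f(w)\ge0$.

*All queries are likely to be safe.* Fix the method's seed, count its output as a query, and pad the run to $N$ stages of $q$ queries. Answer stage $k$ with the $k$-truncated oracle.

Condition on $i_1,\sigma_1,\dots,\sigma_{k-1},i_k$. An answer in stage $k$ is determined by the index and sign of its active piece, which have at most $2n\le d$ possibilities. As $\sigma_k$ varies, at most $d^q$ different points can therefore be queried in this stage. Each violates (i) for at most one value of $\sigma_k$. Thus (i) fails in stage $k$ with probability at most $d^q2^{-m}\le d^{-2}$.

The queries of stage $k$ depend only on the first $k$ levels. By Lemma 3(c), each violates (ii) with probability at most $2Nd/M$.

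There are at most $d$ stages and at most $d$ queries, so all queries are safe with probability at least $1-3/d\ge1/2$. In that case the simulated run is the true run. Some leaf therefore gives error at least $1/4$.

*The hidden norm.* Use (5) with $N\le L<2N$. Lemma 2 and (9) give $G\le\sqrt3+aN\sqrt{2L}\le4$. We also have $\ell\le\sqrt m$, $n/L\le m$ and $n^2/d\le m$, so $R\le C\sqrt m$. After dividing $f$ by $RG$, the error is at least $1/(16C\sqrt m)$. This is at least $\varepsilon$ once $c_1\le1/(16C)$. ■
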